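# A SHORT PROOF OF KANZOW'S SWITCHING THEOREM FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow added two failure tests to a semismooth Newton-type method for mixed complementarity problems with a continuously differentiable mapping. He showed that a run which neither finds a solution nor reports failure drives the merit function to zero. His proof rests on a separate theorem about the stationarity of accumulation points. We give a short, self-contained proof which needs neither that theorem nor any information on how the search directions are computed. For Kanzow's choice of directions, we also show that the result remains true when the test on their length is deleted.

**Key words:** Mixed complementarity problems, semismooth Newton method, Armijo rule, switching criterion, global convergence.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $[l,u]\subseteq\mathbb R^n$ be a box with $-\infty\le l_i<u_i\le+\infty$ for $i=1,\dots,n$. The *mixed complementarity problem* (MCP) asks for a point $x^*\in[l,u]$ with
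$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in[l,u].$$

A common approach is to apply a descent method to a nonnegative merit function $\Psi$ whose zeros are the solutions. Such a method can stall at a positive value of $\Psi$. One would like to detect this in finite time and pass control to a global optimization technique. For this purpose, Kanzow [11] equipped a semismooth Newton-type method with a switching criterion related to an earlier one of Billups and Ferris [5]; see also Billups [4]. His main result [11, Theorem 3.6] states that $\Psi(x^k)\to0$ along every infinite run. It requires no monotonicity, no bounded level sets and no Lipschitz condition on $F'$.

The proof in [11] has three stages. First, if $\Psi(x^k)\not\to0$, then the iterates converge [11, Proposition 3.5]. Second, their limit is stationary by the convergence theorem for the underlying method [11, Theorem 2.2]. Third, stationarity forces a failure test to become active. For the second stage, the reader is referred to De Luca, Facchinei and Kanzow [7] and to Ferris, Kanzow and Munson [9]. This stage requires an analysis of the line search and also of the Newton and gradient directions, since a small directional derivative does not by itself imply a small gradient.

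Our observation is that the passage through stationarity is unnecessary. The failure test compares $\Psi$ with the directional derivative, and the line search controls this derivative directly. Two estimates then suffice. If the stepsizes have an infinite sum, the *accepted* steps force $\Psi(x^k)\to0$. If they have a finite sum, the *rejected* steps do.

The individual tools are known. Summable stepsizes are used to obtain convergent iterates in [11, Proposition 3.5]. Divergent series are used to obtain vanishing residuals by Eisenstat and Walker [8]. Applying the mean value theorem to the last rejected step is the textbook treatment of the Armijo rule [1]; see Bertsekas [2, Section 1.2], or Mannel [12] for a recent instance in the form used here. Burke and Engle [6, Theorem 4.1] also show that directional derivatives tend to zero for general bounded descent directions, but under Lipschitz assumptions which are unavailable in our setting. Our contribution is to combine these tools into a direct proof of Kanzow's theorem.

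Section 2 describes the merit function and the algorithm. Section 3 contains the proof and shows that one of the two tests can be deleted. In Section 4 we compare the argument with the original one.

Throughout, $\|\cdot\|$ is the Euclidean norm. For a locally Lipschitz map $\Phi$, the B-subdifferential $\partial_B\Phi(x)$ consists of all limits of Jacobians $\Phi'(y^j)$ along points of differentiability $y^j\to x$.

## 2 Semismooth Newton-type Method

We use the setting of [11]. Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function [10], and put
$$
\Phi_i(x):=\begin{cases}
\phi(x_i-l_i,F_i(x)) & \text{if only } l_i \text{ is finite},\\
-\phi(u_i-x_i,-F_i(x)) & \text{if only } u_i \text{ is finite},\\
\phi\big(x_i-l_i,\phi(u_i-x_i,-F_i(x))\big) & \text{if both are finite},\\
-F_i(x) & \text{if neither is finite}.
\end{cases}
$$
The merit function is $\Psi(x):=\frac12\|\Phi(x)\|^2$. Its zeros are the solutions of MCP [3, 9], although our proofs do not use this fact.

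The following property is known [3, 9] and is taken as given in [11]. We include a proof only to keep the paper self-contained.

**Lemma 2.1** *The function $\Psi$ is continuously differentiable on $\mathbb R^n$.*

**Proof.** The function $\phi$ is Lipschitz, and it is smooth away from $(0,0)$. If some occurrence of $\phi$ in $\Phi_i(x)$ has the argument $(0,0)$, then $\Phi_i(x)=0$. This is clear for an outer occurrence. For the inner one we have $x_i=u_i$, so $\Phi_i(x)=\phi(u_i-l_i,0)=0$. Hence $\Phi_i$ is locally Lipschitz on $\mathbb R^n$ and continuously differentiable on the open set $\{\Phi_i\ne0\}$.

Let $z$ be any zero of $\Phi_i$, and let $L$ be a Lipschitz constant of $\Phi_i$ near $z$. The bound $\Phi_i(x)^2\le L^2\|x-z\|^2$ shows that $\Phi_i^2$ is differentiable at $z$ with gradient zero. It follows that $\|\nabla(\Phi_i^2)(x)\|\le2L|\Phi_i(x)|$ for all $x$ near $z$, whether or not $\Phi_i(x)=0$. Thus $\nabla(\Phi_i^2)$ is continuous at $z$ as well. Summing over $i$ gives the result. $\square$

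The method under consideration is [11, Algorithm 3.1].

**Algorithm 2.2** *(Newton-type Method with Failure Tests)*

*(S.0) Fix $x^0\in\mathbb R^n$, $\rho>0$, $p>2$, $\beta\in(0,1)$, $\sigma\in(0,1/2)$, $\delta\in(0,2)$ and $\Delta>0$. Put $k:=0$.*

*(S.1) Stop if $x^k$ solves MCP.*

*(S.2) Pick $H_k\in\partial_B\Phi(x^k)$ and let $d^k$ solve $H_kd=-\Phi(x^k)$. If there is no solution, or if $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^p$, use $d^k:=-\nabla\Psi(x^k)$ instead.*

*(S.3) Stop and report failure if $\nabla\Psi(x^k)^Td^k\ge-\delta\Psi(x^k)$ or $\|d^k\|\ge\Delta$.*

*(S.4) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with*
$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k.\tag{1}$$

*(S.5) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).*

Whenever (S.4) is reached, we have $\nabla\Psi(x^k)^Td^k<0$. Since $\sigma<1$, inequality (1) then holds for all small $t>0$, so $t_k$ is well defined.

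## 3 Switching Criterion

We now prove [11, Theorem 3.6]. As in that paper, we set aside the case in which a solution is found after finitely many iterations.

**Theorem 3.1** *Let $F$ be continuously differentiable, and suppose that Algorithm 2.2 does not stop in (S.1). Then it either stops in (S.3) after finitely many iterations or generates an infinite sequence with $\Psi(x^k)\to0$.*

**Proof.** Suppose that the algorithm never stops. By (S.3),
$$\nabla\Psi(x^k)^Td^k<-\delta\Psi(x^k)\quad\text{and}\quad\|d^k\|<\Delta\qquad\text{for all }k.\tag{2}$$

*Case 1: $\sum_k t_k=\infty$.* By (1) and (2),
$$\Psi(x^{k+1})\le(1-\sigma\delta t_k)\Psi(x^k)\le e^{-\sigma\delta t_k}\Psi(x^k).$$
Hence $0\le\Psi(x^{k+1})\le e^{-\sigma\delta(t_0+\dots+t_k)}\Psi(x^0)\to0$.

*Case 2: $\sum_k t_k<\infty$.* Since $\|x^{k+1}-x^k\|\le\Delta t_k$, the iterates converge to a point $x^*$. Also $t_k\to0$, so for all large $k$ the trial stepsize $s_k:=t_k/\beta$ violates (1). By the mean value theorem, there is a point $\xi^k$ between $x^k$ and $x^k+s_kd^k$ with
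$$\nabla\Psi(\xi^k)^Td^k=\frac{\Psi(x^k+s_kd^k)-\Psi(x^k)}{s_k}>\sigma\nabla\Psi(x^k)^Td^k.$$
Subtracting $\nabla\Psi(x^k)^Td^k$ and using (2), we obtain
$$0\le(1-\sigma)\delta\,\Psi(x^k)\le(\sigma-1)\nabla\Psi(x^k)^Td^k\le\Delta\,\|\nabla\Psi(\xi^k)-\nabla\Psi(x^k)\|.\tag{3}$$
Since $\|\xi^k-x^k\|\le\Delta s_k\to0$, both $x^k$ and $\xi^k$ tend to $x^*$. By continuity of $\nabla\Psi$, the right-hand side of (3) tends to zero, and so does $\Psi(x^k)$. $\square$

**Remark 3.2** *The proof does not refer to (S.2) or to $\Phi$. It therefore applies to any nonnegative continuously differentiable function $\Psi$ on $\mathbb R^n$ and any directions satisfying (2), with stepsizes chosen by (S.4) and with arbitrary $\beta,\sigma\in(0,1)$ and $\delta,\Delta\in(0,\infty)$.*

If we do take (S.2) into account, the bound on the directions need not be imposed. This supplement is not needed for Theorem 3.1.

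**Corollary 3.3** *Theorem 3.1 remains true if the test $\|d^k\|\ge\Delta$ is deleted from (S.3) and all other parts of Algorithm 2.2 are kept.*

**Proof.** Consider an infinite run. Case 1 above does not use $\Delta$, and Case 2 works with any bound on $\|d^k\|$. So it suffices to show that $\{d^k\}$ is bounded when $\sum_kt_k<\infty$.

Put $\mu:=\min\{1,\rho\}$. Since $p>2$, both kinds of direction in (S.2) satisfy
$$\mu\|d^k\|^2\le-\nabla\Psi(x^k)^Td^k\qquad\text{whenever }\|d^k\|\ge1.\tag{4}$$
For these indices, (1) gives $\sigma\mu\,t_k\|d^k\|\le\Psi(x^k)-\Psi(x^{k+1})$. For the others, $t_k\|d^k\|\le t_k$. Since $\{\Psi(x^k)\}$ is decreasing and nonnegative,
$$\sum_kt_k\|d^k\|\le\sum_kt_k+\frac{\Psi(x^0)}{\sigma\mu}<\infty.$$
Thus $\{x^k\}$ converges, and $\{\nabla\Psi(x^k)\}$ is bounded. Finally, (4) and the Cauchy-Schwarz inequality give $\|d^k\|\le\max\{1,\|\nabla\Psi(x^k)\|/\mu\}$. $\square$

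The other test cannot be deleted. For $n=1$, $[l,u]=\mathbb R$, $F(x)=x^2+1$ and $x^0=0$, the method would then produce $d^k=0$ and $\Psi(x^k)=1/2$ for all $k$.

## 4 Final Remarks

In the proof of Theorem 3.1, Case 1 and the first sentence of Case 2 do the work of [11, Proposition 3.5]. Estimate (3) replaces both the imported stationarity theorem and the concluding contradiction. We have not reproved that theorem in another form: the argument never shows that $\nabla\Psi(x^*)=0$. It does not use the Newton equation, the matrices $H_k$ or the descent condition involving $\rho$ and $p$, and it does not distinguish Newton steps from gradient steps. It also needs no subsequences.

The proof in [11] is the only earlier proof of this theorem known to us. Our numbering and comparison refer to the preprint of July 30, 1998. We have not compared our argument in detail with later versions of that paper or with the analyses of the related methods in [4, 5].

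## References

[1] L. Armijo: *Minimization of functions having Lipschitz continuous first partial derivatives.* Pacific Journal of Mathematics 16, 1966, pp. 1–3.

[2] D.P. Bertsekas: *Nonlinear Programming.* Second edition, Athena Scientific, Belmont, MA, 1999.

[3] S.C. Billups: *Algorithms for complementarity problems and generalized equations.* Ph.D. Thesis, University of Wisconsin – Madison, 1995.

[4] S.C. Billups: *Improving the robustness of descent-based methods for semismooth equations using proximal perturbations.* Mathematical Programming 87, 2000, pp. 153–175.

[5] S.C. Billups and M.C. Ferris: *QPCOMP: A quadratic programming based solver for mixed complementarity problems.* Mathematical Programming 76, 1997, pp. 533–562.

[6] J.V. Burke and A. Engle: *Line search and trust-region methods for convex-composite optimization.* arXiv:1806.05218.

[7] T. De Luca, F. Facchinei and C. Kanzow: *A semismooth equation approach to the solution of nonlinear complementarity problems.* Mathematical Programming 75, 1996, pp. 407–439.

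[8] S.C. Eisenstat and H.F. Walker: *Globally convergent inexact Newton methods.* SIAM Journal on Optimization 4, 1994, pp. 393–422.

[9] M.C. Ferris, C. Kanzow and T.S. Munson: *Feasible descent algorithms for mixed complementarity problems.* Mathematical Programming 86, 1999, pp. 475–497.

[10] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[11] C. Kanzow: *Global optimization techniques for mixed complementarity problems.* Preprint, University of Hamburg, July 30, 1998. Published in Journal of Global Optimization 16, 2000, pp. 1–21.

[12] F. Mannel: *A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization.* arXiv:2401.03805.
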